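# Driver Allocation Under Fixed Shifts: Tight Limits on Priority Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerum et al. (2026) prove that a dark store's staffing problem is indexable when drivers are engaged one hour at a time. A single ranked list of drivers then solves the Lagrangian relaxation at every shadow price. We determine how much of this guarantee survives when each shift lasts $m$ hours. Indexability fails for every $m\ge2$. We therefore consider all priority indices that, at each price, use no more expected driver-hours than the optimal policy. The best worst-case factor by which such an index approximates that policy's service cost, the expected cost of delayed and lost orders, is $(1+o(1))\,m$ as $m\to\infty$. For an index drawn at random it is $(1+o(1))\,m/\ln m$. The lower bounds hold for every driver capacity and all admissible costs. They use three demand regimes, a long day, rare surges and high prices. The matching indices exist for every bounded exogenous demand process and may depend on the store's whole history. At the cost parameters of Gerum et al., a nine-hour example with eight-hour shifts already forces a factor above 2.2 on every deterministic index.

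## 1. Introduction

Quick-commerce operators must commit drivers before orders arrive, and nearby dark stores compete for the same drivers. A priority index is an attractive way to settle this competition. Each store states the highest price it would pay for each additional driver, and the operator accepts the requests above a cutoff. A change in the size of the pool moves the cutoff and leaves the list intact.

Gerum et al. (2026) justify this rule in a model with latent demand regimes and backlog. They prove that a store never wants more drivers when drivers become more expensive, so the ranked list is exactly optimal for the Lagrangian relaxation. Their motivation includes operators that employ drivers on fixed shifts, but their model engages each driver for one hour. Longer shifts add two effects.

First, a late start can be useful. Postponing an $m$-hour shift by an hour gives up capacity now and supplies it $m$ hours later, when it may be worth more.

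Second, the damage from a late start depends on the price. A store that can afford to catch up delays a stranded order by one hour. A store that cannot may carry the backlog for $m$ hours. The store facing the higher price may therefore be the one that should start early, and no ranked list can express this.

Our first contribution is a lower bound for every index, however it is computed. Call an index within factor $R$ if, at each price, it uses no more expected driver-hours than the optimal policy and incurs at most $R$ times that policy's service cost. One-hour shifts allow $R=1$. For $m$-hour shifts we construct stores, with three regimes and a long operating day, that force $R\ge(1-o(1))m$. They also force $R\ge(1-o(1))m/\ln m$ on randomized indices.

Our second contribution shows that both bounds are sharp, including the leading constant. We merge the optimal policies at different prices into one history-dependent index. Its factor depends on the shift length alone.

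Section 2 discusses earlier work and Section 3 describes the setting. Section 4 gives the model and the failure of indexability. Section 5 states the matching bounds, and Section 6 concludes. The proofs are in Appendix A.

## 2. Literature Review

Three lines of work bear on our results: index policies, scheduling with capacity bought in blocks, and incremental approximation.

Whittle (1988) introduced indexability. Meshram and Kaza (2025) describe the difficulty of establishing it with several actions and hidden states. The closest work is Theorem 2 of Gerum et al. (2026). It states that, in the model below with $m=1$, the smallest optimal action is non-increasing in the shadow price at every hour, backlog and belief.

Several negative results are known in other models. Banks and Sundaram (1994) show that switching costs rule out an optimal index. Guha et al. (2010) show that Whittle's index can be arbitrarily poor when repairs cannot be preempted, and Ghosh et al. (2023) give further indexable examples in which it performs poorly. Verloop (2016) observes that, without indexability, a good priority order generally has to change with the budget. These results either concern one index or rule out optimality. Ours measure the loss of the best index, and the loss is present already in the relaxation.

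A shift resembles a machine calibration, which buys a fixed number of consecutive processing slots (Bender et al., 2013). Chau et al. (2017) trade flow time against the number of calibrations. They take the price or budget as given, whereas an index must serve all prices at once.

That requirement is close to incremental approximation, which seeks nested solutions that are good for every budget (Mettu and Plaxton, 2003). We borrow the geometric grid of costs, and its random offset, from Chrobak et al. (2008) and Lin et al. (2010). Our randomized lower bound uses the averaging principle of Yao (1977). Proposition 1 is a standard lattice argument (Topkis, 1998) in cumulative coordinates of the kind used by Zipkin (2008). To our knowledge, the lower-bound construction and the rule for merging rosters are new.

## 3. Problem Description

At the start of each hour a store decides how many shifts to begin. Each of those drivers stays for $m$ consecutive hours and is paid for all of them. The store then observes the hour's orders and carries forward those it cannot deliver. Staffing has no effect on demand. The rest of the network enters through a shadow price $\lambda\ge0$ per driver-hour, the multiplier of the relaxed pool constraint. For $m=1$ this is the model of Gerum et al. (2026), with no minimum staffing level and a non-binding maximum.

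## 4. Single-Store Formulation

### 4.1. Transitions

The day has $T\ge m$ hours, and shifts may start in hours $1,\dots,n$, where $n=T-m+1$. Demands $x_1,\dots,x_T$ are bounded non-negative integers with a known joint law. A store has $K$ *regimes* if this law comes from a hidden Markov chain on $K$ states, with a given initial belief and hour-dependent emissions.

Before seeing $x_t$, the store starts $a_t\in\mathbb Z_{\ge0}$ shifts. The *roster* is the cumulative count $A_t=a_1+\dots+a_t$, with $A_t=0$ for $t\le0$ and $A_t=A_n$ for $t>n$. A driver serves up to $v\in\mathbb Z_{>0}$ orders per hour. The backlog at the end of hour $t$ is
$$z_t=\bigl(z_{t-1}+x_t-v(A_t-A_{t-m})\bigr)^+,\qquad z_0=0. \tag{1}$$
A *history* lists past demands and actions. A *policy* assigns an action to each history.

### 4.2. Reward

A delivered order earns the margin $q$, and a driver-hour costs $c_a+\lambda$. An order costs $c_b$ for each hour it is carried over and $c_{\rm lost}$ if it is left at closing. Costs are *admissible* if they satisfy the assumptions of Gerum et al.,
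$$0<q<c_b<c_{\rm lost},\qquad 0<c_a<vq.$$
Write $\kappa=m(c_a+\lambda)$ for the price of a shift. The day's reward equals $q\sum_t x_t-C(A)-\kappa A_n$, where
$$C(A)=c_b\sum_{t<T}z_t+(q+c_{\rm lost})\,z_T .$$
For a policy $\pi$, let $W(\pi)=\mathbb E\,C(A)$ be its *service cost* and $D(\pi)=\mathbb E A_n$ its expected number of shifts. The store minimizes $W+\kappa D$. We write $W^*(\lambda)$ and $D^*(\lambda)$ for the values under the policy that always takes the smallest optimal action.

### 4.3. Structural Properties

A store is *indexable* if its smallest optimal action is non-increasing in $\lambda$ at every history.

**Theorem 1 (Failure of Indexability).** *For every $m\ge2$, every $v$ and all admissible costs, there are a store with one regime and $T=m+1$, and prices $0<\lambda_1<\lambda_2$, such that the unique optimal first action is $0$ at $\lambda_1$ and $1$ at $\lambda_2$.*

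Exogenous demand is therefore not enough for indexability. The failure needs backlog as well as shifts.

**Proposition 1 (Indexability Without Carryover).** *Suppose instead that an order not served in its hour of arrival is lost at a fixed positive cost. Then every store is indexable, for every $m$.*

Appendix A.1 proves both statements.

## 5. Priority Indices for the Lagrangian Relaxation

### 5.1. Index Tables

Theorem 1 leaves open whether some other ranked list is nearly optimal. An *index table* is a family of policies $(\pi_\lambda)_{\lambda\ge0}$ whose action at every history is non-increasing in $\lambda$. The index of the $j$-th driver at a history is the price at which the action falls below $j$. This class contains every index computed from backlog, belief and the drivers on duty. It is also closed under monotone retuning of the cutoff.

A table has *factor* $R\ge1$ if
$$D(\pi_\lambda)\le D^*(\lambda)\quad\text{and}\quad W(\pi_\lambda)\le R\,W^*(\lambda)\qquad\text{for all }\lambda\ge0. \tag{2}$$
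The comparison suits an employed fleet, since it caps the wage bill and asks how much service suffers. Summing (2) over stores gives the same guarantee for a network at any common price.

A *randomized table* is drawn independently of demand and price, and (2) is then required on average over the draw. This covers giving different tables to identical stores.

Let $R(m)$ be the supremum, over all stores with $m$-hour shifts, of the infimum of the factors of their tables. Let $R_{\rm rand}(m)$ be the same quantity for randomized tables. The theorem of Gerum et al. gives $R(1)=1$.

### 5.2. A Lower Bound for Every Index

**Theorem 2 (Unavoidable Loss).** *Fix $v$, admissible costs, and integers $k\ge1$ and $m\ge2k+2$. Put $M=m-k-1$ and $\gamma=M^{1/(k+1)}$. For every $\eta>0$ there is a store with three regimes, a suitable initial belief and a sufficiently long day, on which*

*(i) no table has factor below $M/\gamma-\eta$;*

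*(ii) no randomized table has factor below $M/\bigl(k(\gamma-1)+\gamma\bigr)-\eta$.*

Appendix A.2 gives the construction. The store can avoid a later shortage by postponing any one of its first $k$ shifts. Postponing a later shift strands fewer orders but needs more shifts in expectation to recover, so it suits a lower price. An index that postpones at one price must postpone at least as early at all higher prices, where recovery may be unaffordable. An index that never postpones keeps the shortage.

*Remark 1.* The proof uses only that the table's value of $W+\kappa D$ exceeds the minimum by at most $(R-1)W^*$. The bounds therefore persist if extra shifts are allowed and charged at the going price.

*Remark 2.* The initial belief in the construction is not stationary. Making each demand path its own absorbing regime gives the same demand law with a stationary belief and more regimes.

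### 5.3. A Matching Index

**Theorem 3 (Attainable Loss).** *For every store with $m$-hour shifts and every $\rho>1$, there are a table and a randomized table with respective factors*
$$\frac{\rho^2(\rho+m-2)}{(\rho-1)^2}\qquad\text{and}\qquad\frac{\rho(\rho+m-2)}{(\rho-1)\ln\rho}.$$

The construction, in Appendix A.3, keeps one optimal policy for each geometric level of service cost. At a given price, the index holds its roster at or below those of the lower prices. It stops comparing with one of them once a later roster in the list falls strictly below it, because the histories have then separated.

**Corollary 1 (Sharp Rates).** *For every $m\ge2$,*
$$m-2\sqrt{m\ln m}-1\;\le\;R(m)\;\le\;m+2\sqrt{2m}+2 .$$
*Moreover, $R_{\rm rand}(m)=(1+o(1))\,m/\ln m$ as $m\to\infty$. Both statements remain true with $v$ and the admissible costs held fixed.*

### 5.4. An Illustration on a Short Day

Theorem 2 uses extreme instances, but a substantial loss appears without them. Take the calibration of Gerum et al., namely $v=2$, $q=c_a=15$, $c_b=18$ and $c_{\rm lost}=25$, with $m=8$ and $T=9$. In hour 1, two orders arrive with probability $1/2$ and none otherwise. Two orders arrive in each later hour.

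| Policy | First action | Expected shifts | Service cost | Optimal at |
|---|---|---|---|---|
| Start late, add a driver if behind | 0 | 1.5 | 18 | $\lambda=0$ |
| Start early | 1 | 1 | 80 | $\lambda=10$ |
| Start late, never add a driver | 0 | 1 | 184 | neither price |

No table contains the first two policies at their respective prices. A generous allowance of extra shifts does not remove the conflict.

**Corollary 2 (Short Days).** *On this store, every deterministic table with $D(\pi_\lambda)\le1.3\,D^*(\lambda)$ for all $\lambda$ has $W(\pi_\lambda)\ge\frac{20}{9}W^*(\lambda)>0$ at some price. For every $m\ge4$, there are admissible costs and a one-regime store with $T=m+1$ for which the same holds with $\sqrt m/2$ in place of $20/9$.*

Appendix A.4 proves both corollaries.

## 6. Conclusions

The exact optimality of a ranked list in the relaxed driver allocation problem does not extend beyond one-hour shifts. With $m$-hour shifts and no additional expected driver-hours, the best index multiplies service cost by $(1+o(1))m$ in the worst case. Randomization lowers this to $(1+o(1))m/\ln m$ and no further.

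These factors concern service cost in the relaxation. They are not ratios of total profit, and they do not cover a pool constraint enforced hour by hour. The lower bounds apply to indices that read only the current state, but our matching index reads the history and requires the optimal policies as input. Whether a state-based index can match it, and the exact value of $R(m)$ for small $m$, remain open.

## Appendix A. Proofs

### A.1. Indexability

**Proof of Theorem 1.** Put $h=vc_b$, $P=v(q+c_{\rm lost})>h$ and $\bar\kappa=P+(m-1)h$. Then $\bar\kappa>P$ and $\bar\kappa>mh>mc_a$. In hour 1, let $v$ orders arrive with probability $\theta$ (a *busy* opening) and none otherwise (a *quiet* opening). Let $v$ orders arrive in each of hours $2,\dots,m+1$. Shifts start in hours 1 and 2. Consider a shift price $\kappa\in(P,\bar\kappa)$.

Suppose $a_1=1$. Only the closing hour is uncovered, at cost $P<\kappa$, so $a_2=0$ is best and $(D,W)=(1,P)$. A larger $a_1$ only adds wages.

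Suppose $a_1=0$. After either opening, the first shift in hour 2 saves $hm(m-1)/2+mP>\bar\kappa$, so it is started. After a quiet opening it serves every order on time. After a busy opening it leaves service cost $mh+P$. A second shift reduces this to the unavoidable $h$, saving $\bar\kappa>\kappa$. Hence $(D,W)=(1+\theta,\theta h)$.

The unique optimal first action is therefore $0$ if $\theta(h+\kappa)<P$, and $1$ if $\theta(h+\kappa)>P$. Choose
$$\max\{P,mc_a\}<\kappa_1<\kappa_2<\bar\kappa,\qquad \frac{P}{h+\kappa_2}<\theta<\frac{P}{h+\kappa_1}.$$
Then $0<\theta<1$, and the prices $\lambda_i=\kappa_i/m-c_a$ have the required properties. ∎

**Proof of Proposition 1.** Fix a history, and view each continuation policy as a random roster in which $A_t$ depends on $x_1,\dots,x_{t-1}$. These rosters are closed under pathwise maximum and minimum. The cost of lost orders in hour $t$ is convex in $A_t-A_{t-m}$, and hence submodular in $A$. Its conditional expected total $F$ thus satisfies
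$$F(A\vee A')+F(A\wedge A')\le F(A)+F(A').$$
For $\kappa<\kappa'$ we also have, on every path,
$$\kappa(A\vee A')_n+\kappa'(A\wedge A')_n\le\kappa A_n+\kappa'A'_n .$$
Let $A$ be optimal at $\kappa$, with the smallest current action, and let $A'$ be optimal at $\kappa'$. Take expectations and add the two inequalities. Since $A\vee A'$ cannot beat $A$ at $\kappa$, the roster $A\wedge A'$ is optimal at $\kappa'$. Its current action is at most that of $A$. ∎

### A.2. The Lower Bound

**The store.** Measure demand in units of $v$ orders and money in units of $vc_b$. A driver then serves one unit per hour. A unit of backlog costs $1$ per hour and more than $1$ at closing.

Put $N=k+2\le m$. The *base roster* starts one shift in each of hours $1,\dots,N$. Its capacity is
$$u_t=\min\{t,N\}\quad(t\le m),\qquad u_{m+t}=(N-t)^+\quad(t\ge1),$$
and $\sum_t u_t=Nm$.

Let $w_t=w_0\gamma^{-t}$, where $w_0>0$ is small enough that $\sum_{t\ge0}w_t\le\frac12$ and $Mw_0\le\frac12$. Note that $M\ge2$ and $Mw_{k+1}=w_0$. For a small $p>0$, set
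$$L=\lceil p^{-1/4}\rceil,\qquad H=m+1+L,\qquad \varepsilon=w_0/L,\qquad \kappa_i=p^{-(k-i+1/2)}\quad(0\le i\le k).$$
Thus $\kappa_0>\dots>\kappa_k$. Take $p$ small enough that $L>k$, $\kappa_k\varepsilon\ge1$, $\kappa_kw_k\ge1$, and every $\kappa_i$ corresponds to a non-negative shadow price.

The regimes are *calm*, *building* and *surge*. Calm and surge are absorbing. Building moves to surge with probability $1-1/\gamma$ each hour and otherwise stays. The initial belief puts $w_1$ on surge, $\sum_{t\ge2}w_t$ on building and the rest on calm. The surge therefore begins in hour $t$ with probability $w_t$. Demand is given by the following table, and is zero in all other hours.

| Hour $t$ | Calm | Building | Surge |
|---|---|---|---|
| $1,\dots,k$ | $u_t-1$ | $u_t-1$ | $u_t$ |
| $k+1,\dots,m$ | $u_t$ | $u_t$ | $u_t$ |
| $m+1$ | $u_t+\xi$ | $u_t-1$ | $u_t-1$ |
| $m+2,\dots,m+k+1$ | $u_t$ | $u_t-1+\zeta_t$ | $u_t-1+\zeta_t$ |
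| $H+1,\dots,H+m-1$ | $1$ | $0$ | $0$ |

Here $\xi$ and the $\zeta_t$ are Bernoulli variables, independent of each other and of the regime, with $\Pr(\zeta_t=1)=p$ and $\Pr(\text{calm},\,\xi=1)=\varepsilon$. Call the calm demand path with $\xi=0$ the *plain path*. It has probability at least $\frac12$. The demand in hour $m+1$ reveals whether the regime is calm.

For $1\le t\le k$, let $F_t$ be the event that the surge begins in hour $t$ and $\zeta_{m+t+1}=\dots=\zeta_{m+k+1}=1$. Then $\Pr(F_t)=w_tp^{k-t+1}$, so
$$\kappa_t\Pr(F_t)=w_t\sqrt p,\qquad \kappa_i\Pr(F_t)\ge\kappa_kw_k\ge1\quad\text{for }i<t. \tag{3}$$

Let $\nu=N+1$ on calm paths and $\nu=N$ on the others. Total demand is at least $Nm-k+m-1>Nm$ on calm paths, and at least $Nm-2k-1>(N-1)m$ on the others. Serving every order therefore takes at least $\nu$ shifts. Define
$$G_i(\pi)=W(\pi)+\kappa_i\bigl(D(\pi)-\mathbb E\nu\bigr),$$
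which is the objective at price $\kappa_i$ less a constant.

There are finitely many demand paths, and their probabilities do not depend on $T$. A unit left at closing is carried in every hour from $H+m$ onward. We can thus choose $T\ge H+m$ so large that any policy leaving an order unserved on some path has $G_i\ge1$ for all $i$. For every other policy,
$$G_i(\pi)=\mathbb E\bigl[C(A)+\kappa_i(A_n-\nu)\bigr], \tag{4}$$
and both terms are non-negative on every path. In particular, $G_i\ge0$ for all policies.

**Lemma 1.** *For $0\le i\le k$, $\min_\pi G_i(\pi)\le(1+\beta)w_i$, where $\beta=pk+\sqrt p+\varepsilon k/w_k$ tends to $0$ with $p$.*

*Proof.* For $i=0$, use the base roster, and on calm paths start one more shift in hour $H$. This takes $\nu$ shifts. The only backlog is the unit $\xi$, carried in hours $m+1,\dots,H-1$. Hence $G_0=\varepsilon L=w_0$.

For $i\ge1$, change this policy in three ways.

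1. If no surge has been seen before hour $i$, move the start in hour $i$ to hour $i+1$.
2. If the surge then begins in hour $i$, also move the start in hour $i+2$ to hour $i+1$.
3. If backlog remains after hour $m+k+1$, start one more shift in the next hour.

The first change moves a unit of capacity from hour $i$ to hour $m+i$. That unit was idle in hour $i$ unless the surge begins then. On calm paths, the unit $\xi$ is now carried for only $i-1$ hours.

Suppose the surge begins in hour $i$. One unit is carried for one hour and is cleared by the second change. That change removes a unit of capacity from hour $m+i+1$, which creates a backlog of one unit with conditional probability $p$. This backlog lasts at most $k$ hours and triggers the third change exactly on $F_i$. By (3),
$$G_i\le\varepsilon k+w_i(1+pk)+w_i\sqrt p\le(1+\beta)w_i .\qquad∎$$

**Lemma 2.** *Let $G_i(\pi)<\frac12$. There is a unique $\tau\in\{1,\dots,k+1\}$, the type of $\pi$, such that on the plain path $\pi$ starts one shift in each hour before $\tau$ and, if $\tau\le k$, none in hour $\tau$. If $\tau>i$, then $G_i(\pi)\ge Mw_\tau$.*

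*Proof.* The policy serves every order. By (4) and $\kappa_i\varepsilon\ge1$, it uses exactly $N+1$ shifts on both calm paths. It also has no backlog on the plain path, whose probability is at least $\frac12$.

On a calm path, the order of hour $H+m-1$ needs a shift starting in hour $H$ or later. So $A_{H-1}\le N$ there. On the plain path, the demand of hour $m+t$ gives $A_{m+t}-A_t\ge N-t$. Hence
$$A_t\le t\qquad(1\le t\le k+1). \tag{5}$$
The first departure from one start per hour in hours $1,\dots,k$, if there is one, is therefore an hour with no start. This defines $\tau$.

Suppose $\tau=k+1$. The absence of backlog on the plain path gives $A_{k+1}\ge k+1$ and $A_N\ge N$. With (5) and $A_{H-1}\le N$, the first $N$ shifts form the base roster. The calm path with $\xi=1$ has the same demand through hour $m$, so it has the same first $N$ shifts, and it has no other shift before hour $H$. Its extra unit is carried for $L$ hours. Thus $G_i(\pi)\ge\varepsilon L=w_0=Mw_{k+1}$.

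Now suppose $i<\tau\le k$. By (3) and (4), the policy uses exactly $N$ shifts on some path in $F_\tau$. Fix such a path. Its demand agrees with the plain path before hour $\tau$, so $A_\tau=\tau-1$. Its demand equals $u_t$ for $\tau\le t\le m$ and for $t\ge m+\tau+1$.

We claim that $z_N\ge1$. This is immediate if $A_N<N$, since the demand in hour $N$ is $N$. If $A_N=N$, no shift starts later, and the capacity in hour $m+t$ is $N-A_t$. All orders arriving from hour $m+\tau+1$ onward are served, so
$$\sum_{t=\tau+1}^{N}(N-A_t)\ge\sum_{t=\tau+1}^{N}(N-t).$$
Together with $A_\tau=\tau-1$, this gives $\sum_{t=\tau}^NA_t<\sum_{t=\tau}^Nt$. The two sides are the capacity and the demand in hours $\tau,\dots,N$, which proves the claim.

In hours $N,\dots,m$, demand is $N$ and capacity is at most $N$. So $z_t\ge1$ in each of these $m-N+1=M$ hours. All paths whose surge begins in hour $\tau$ have the same demand through hour $m$, and hence the same backlog in those hours. Their total probability is $w_\tau$, so $G_i(\pi)\ge Mw_\tau$. ∎

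**Lemma 3.** *Let $\pi^0,\dots,\pi^k$ be the policies of a table at shift prices $\kappa_0,\dots,\kappa_k$. There is $j\in\{1,\dots,k+1\}$ such that $G_i(\pi^i)\ge Mw_j$ for every $i<j$.*

*Proof.* When $G_i(\pi^i)<\frac12$, write $\tau_i$ for the type of $\pi^i$. Let $j$ be the least index in $\{1,\dots,k\}$ with $G_j(\pi^j)<\frac12$ and $\tau_j\le j$. If there is none, let $j=k+1$.

Fix $i<j$. If $G_i(\pi^i)\ge\frac12$, the claim follows from $Mw_j\le\frac12$. Otherwise $\tau_i>i$, by the minimality of $j$ or because $i=0$.

We also have $\tau_i\le j$. This is trivial if $j=k+1$. If $j\le k$ and $\tau_i>j\ge\tau_j$, the two policies reach the same history at hour $\tau_j$ of the plain path. There $\pi^j$ starts no shift, while $\pi^i$ starts one at a higher price. This is impossible in a table.

Lemma 2 now gives $G_i(\pi^i)\ge Mw_{\tau_i}\ge Mw_j$. ∎

**Proof of Theorem 2.** Take $p$ small enough that $\beta<1$, and let $G_i^*=\min_\pi G_i(\pi)$. Since $w_0\le\frac14$, Lemma 1 gives $G_i^*<\frac12$. The optimal policy therefore serves every order, and (4) gives $W^*\le G_i^*$ at price $\kappa_i$. A table with factor $R$ thus satisfies
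$$G_i(\pi^i)\le G_i^*+(R-1)W^*\le R\,G_i^*\le R(1+\beta)w_i. \tag{6}$$
For a randomized table, (6) holds in expectation.

For (i), apply Lemma 3 with $i=j-1$. Then $R(1+\beta)\ge Mw_j/w_{j-1}=M/\gamma$.

For (ii), put $\mu_0=\gamma/(\gamma-1)$ and $\mu_1=\dots=\mu_k=1$. By Lemma 3 and $G_i\ge0$, every table satisfies
$$\sum_{i=0}^k\mu_i\frac{G_i(\pi^i)}{w_i}\;\ge\;M\sum_{i<j}\mu_i\gamma^{i-j}\;=\;M\gamma^{-j}\Bigl(\frac{\gamma}{\gamma-1}+\frac{\gamma^j-\gamma}{\gamma-1}\Bigr)\;=\;\frac{M}{\gamma-1}.$$
Average over the random table and use (6). This gives
$$R(1+\beta)\Bigl(k+\frac{\gamma}{\gamma-1}\Bigr)\ge\frac{M}{\gamma-1}.$$
Both parts follow by taking $p$ sufficiently small. ∎

### A.3. The Upper Bound

Write $z_t(A)$ for the backlog of roster $A$ on a fixed demand path.

**Lemma 4.** *Let $0\le\tau<t$. Suppose two rosters satisfy $B_s\le A_s$ for $s\le t$, with equality for $\tau<s\le t$. Then $z_t(B)\le z_t(A)+z_\tau(B)$. If $t\ge\tau+m$, then $z_t(B)\le z_t(A)$.*

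*Proof.* For $\tau<s\le t$ we have $B_s-B_{s-m}\ge A_s-A_{s-m}$. The first inequality follows from (1) by induction on the hour, starting at $\tau$.

For the second, the cumulative capacity of $A$ through hour $s$ is $U_s(A)=v(A_s+\dots+A_{s-m+1})$. Unrolling (1) gives
$$z_t(A)=\max_{0\le s\le t}\bigl\{x_{s+1}+\dots+x_t-U_t(A)+U_s(A)\bigr\}.$$
We have $U_s(B)\le U_s(A)$ for all $s\le t$, and $U_t(B)=U_t(A)$ when $t\ge\tau+m$. ∎

**Lemma 5.** *Given policies $\sigma^1,\dots,\sigma^J$, there are policies $\pi^1,\dots,\pi^J$ whose action at every history is non-increasing in the superscript, with*
$$D(\pi^i)\le D(\sigma^i),\qquad W(\pi^i)\le\sum_{j\le i}\bigl(1+(m-1)(i-j)\bigr)W(\sigma^j).$$

*Proof.* Let $A^j$ be the roster that $\sigma^j$ produces on the realized demand. Demand is exogenous and observed, so every $A^j_t$ is known at the start of hour $t$. For each $i$, set $\ell^i_0=1$ and define
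$$B^i_t=\min\{A^j_t:\ \ell^i_{t-1}\le j\le i\},$$
where the *leader* $\ell^i_t$ is the smallest $j$ attaining this minimum. The range of $j$ never grows and each $A^j$ is non-decreasing, so $B^i$ is non-decreasing. Both $B^i$ and its leader are constant from hour $n$ onward. Let $\pi^i$ implement $B^i$. Since $B^i_n\le A^i_n$, the bound on $D$ holds.

*Monotonicity.* Let $i<i'$, and suppose $\ell^i_{t-1}=\ell^{i'}_{t-1}$. Then $B^{i'}_t\le B^i_t$, as the minimum is over a larger set. If equality holds, the smallest minimizers coincide, so $\ell^i_t=\ell^{i'}_t$. By induction, whenever the two rosters agree before hour $t$, policy $\pi^{i'}$ starts no more shifts in hour $t$ than $\pi^i$.

At a history that $\pi^i$ does not reach, give it the largest action taken there by a policy $\pi^{i'}$ with $i'>i$ that does reach it, or $0$ if there is none. The actions are then non-increasing in $i$ at every history.

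*Cost.* Fix $i$ and a demand path, and write $B=B^i$. Let $j_1<\dots<j_r$ be the successive leaders in hours $1,\dots,T$. Say that $j_e$ leads in the block of hours $(\tau_{e-1},\tau_e]$, where $\tau_0=0$ and $\tau_r=T$. Then $B\le A^{j_e}$ through hour $\tau_e$, with equality on the block.

By Lemma 4, $z_t(B)\le z_t(A^{j_e})$ throughout block $e$, except in at most its first $m-1$ hours. In those hours the excess is at most $z_{\tau_{e-1}}(B)$. Hour $T$ is never an exception, because $\tau_{r-1}\le n-1=T-m$. Therefore
$$C(B)\le\sum_{e=1}^rC(A^{j_e})+(m-1)\sum_{e=1}^{r-1}c_b\,z_{\tau_e}(B).$$
Applying the first part of Lemma 4 block by block gives, for $e<r$,
$$c_b\,z_{\tau_e}(B)\le\sum_{f\le e}c_b\,z_{\tau_f}(A^{j_f})\le\sum_{f\le e}C(A^{j_f}).$$
Hence $C(B)\le\sum_e\bigl(1+(m-1)(r-e)\bigr)C(A^{j_e})$. Now use $r-e\le i-j_e$, add the non-negative terms for the remaining $j\le i$, and take expectations. ∎

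**Proof of Theorem 3.** Comparing the optimality inequalities at two prices shows that $D^*$ is non-increasing and $W^*$ is non-decreasing in $\lambda$. Both take finitely many values, since demand is bounded and shifts have a positive price.

Fix $\phi\in[0,1)$. If $W^*(\lambda)>0$, let the *level* of $\lambda$ be the least integer $i$ with $W^*(\lambda)\le\rho^{i+\phi}$. Place the prices with $W^*(\lambda)=0$ in one level below all others. The level is non-decreasing in $\lambda$.

From each level that occurs, select the optimal policy of a price with the smallest $D^*$ in that level. Apply Lemma 5 to these policies in order of level, and let $\pi_\lambda$ be the resulting policy for the level of $\lambda$. This is a table, and $D(\pi_\lambda)\le D^*(\lambda)$.

If $W^*(\lambda)=0$, its level is first in the list, so $W(\pi_\lambda)=0$. Otherwise let $i$ be its level. Positions in the list differ by no more than the levels do, so
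$$W(\pi_\lambda)\le\sum_{d\ge0}\bigl(1+(m-1)d\bigr)\rho^{i-d+\phi}=\rho^{i+\phi}\,\frac{\rho(\rho+m-2)}{(\rho-1)^2}.$$
Since $\rho^{i+\phi}<\rho\,W^*(\lambda)$, the first factor follows.

If $\phi$ is uniform on $[0,1)$, so is $i+\phi-\log_\rho W^*(\lambda)$. Then $\mathbb E\,\rho^{i+\phi}=W^*(\lambda)(\rho-1)/\ln\rho$, which gives the second factor. ∎

### A.4. The Corollaries

**Proof of Corollary 1.** In Theorem 3, take $\rho=1+y$ with $y=\sqrt{2m}$. The first factor becomes
$$m+1+y+\frac{2m-1}{y}+\frac{m-1}{y^2}\le m+2\sqrt{2m}+2 .$$
With $\rho=m/\ln m$, the second factor is $(1+o(1))m/\ln m$.

For the lower bounds, take $k+1=\lceil\sqrt{m\ln m}\,\rceil\ge2$. If $m<2k+2$, the claimed bound on $R(m)$ is below $1$ and holds trivially. Otherwise Theorem 2 gives
$$R(m)\ge Me^{-(\ln M)/(k+1)}\ge m-(k+1)-\frac{m\ln m}{k+1}\ge m-2\sqrt{m\ln m}-1 .$$
As $m\to\infty$, we have $M\sim m$ and $(\ln M)/(k+1)\to0$. Hence $k(\gamma-1)+\gamma\sim\ln m$, and part (ii) gives the randomized bound. Theorems 2 and 3 both hold for any fixed $v$ and admissible costs. ∎

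**Proof of Corollary 2.** Use the store from the proof of Theorem 1 with $\theta=\frac12$. Take shift prices $\kappa_1<2P-h<\kappa_2$ that lie in $(P,\bar\kappa)$ and are at least $mc_a$. By that proof, $(D^*,W^*)$ equals $(\frac32,\frac h2)$ at $\kappa_1$ and $(1,P)$ at $\kappa_2$.

Suppose the table starts a shift in hour 1 at $\kappa_1$. Since $D\le1.95<2$, this is its only shift after at least one of the two openings. The closing hour is then uncovered, so $W\ge P/2$ and $W/W^*\ge P/h$.

Otherwise, by monotonicity, the table starts no shift in hour 1 at $\kappa_2$. Since $D\le1.3<\frac32$, it uses at most one shift after a busy opening or none after a quiet one. The service cost after that opening is at least $mh+P$ in the first case, and $hm(m-1)/2+mP\ge mh+P$ in the second. So $W/W^*\ge(mh+P)/(2P)$.

For the calibration, $h=36$, $P=80$ and $\bar\kappa=332$. Take $\kappa_1=120$ and $\kappa_2=200$, which correspond to $\lambda=0$ and $\lambda=10$. The two ratios are $20/9$ and $23/10$.

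For $m\ge4$, take $q=c_b/2$, $c_{\rm lost}=(\sqrt m-\frac12)c_b$ and $c_a=h/m$. These costs are admissible and give $P=\sqrt m\,h$. Since $mc_a<P<2P-h<\bar\kappa$, suitable prices exist, and both ratios are at least $\sqrt m/2$. ∎
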